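# Temporal Answer Set Programming with Bounded Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental solvers for Temporal Answer Set Programming extend a finite trace one step at a time, and each step may force them to retract conclusions about earlier time points. We study how many time points must be revised per step, in the worst case, to maintain a temporal stable model of a finite propositional theory while input facts arrive. We prove that it is decidable whether this number is bounded. If it is, one can construct a finite-state solver that spends constant time per step and fixes all but boundedly many time points for good. If it is not, the number grows at least like some function of the inverse Ackermann hierarchy. This gap is optimal: $\log^* n$ and each slower level of the hierarchy is the exact growth rate of some program of past-future rules. For present-centered programs with all atoms counted, the gap is much wider: either a sliding window suffices, or polynomially many revisions are needed.

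## 1 Introduction

Reasoning about a dynamic system rarely ends with one trace, since the horizon grows and new observations come in. In Answer Set Programming (ASP), this is handled by multi-shot solving (Gebser et al. 2019). Cabalar et al. (2018) gave this practice a logical basis with $\mathrm{TEL}_f$, the finite-trace version of Temporal Equilibrium Logic (Aguado et al. 2013), and implemented it in *telingo*. Their aim was to obtain the solutions for one horizon easily from those for the previous one. Their point-wise translation achieves this for the *program*, which gains one module per step. It says nothing about the *model*. A single new time point may invalidate everything concluded so far, and avoiding this may require choosing among stable models with foresight.

Earlier work approaches the problem from several sides. Stream reasoners such as *Ticker* repair the current answer set by truth maintenance, with benefits established experimentally (Beck et al. 2017). Past-present programs make the past syntactically independent of the future (Cabalar et al. 2023), but their constraints may still refute an early choice arbitrarily late. In automata theory, one can decide whether a regular specification can be met by irrevocable outputs (Büchi and Landweber 1969), also when the outputs are delayed (Holtmann et al. 2012; see also Löding and Winter 2023). For queries with a unique answer, one can decide whether the number of pending positions is bounded (Gauwin et al. 2011). None of these results covers a solver that both chooses among models and may go back to change any time point.

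We analyze such solvers for all finite propositional $\mathrm{TEL}_f$ theories, measuring the worst-case number of time points revised in one step. First, we show that it is decidable whether this number can be kept bounded, although it is undecidable whether it can be kept at most one. Second, whenever any solver achieves a bound, whatever its computational power, so does a finite-state solver that leaves only boundedly many time points open. Third, unbounded revision cannot grow arbitrarily slowly, and the exact limit is the inverse Ackermann hierarchy.

The results also quantify the difference between the two rule formats of Cabalar et al. (2018). Past-future rules realize $\log^* n$ and all slower levels of the hierarchy. Present-centered programs, with all atoms counted, realize none of them. They need either a constant window or $\Omega(n^\varepsilon)$ revisions. Hence compiling the first format into the second can turn constant work per step into polynomial work.

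We begin by making revision precise and stating the general theorems. We then introduce the finite game on which they rest, and finally turn to temporal logic programs. All proofs are given in the appendix.

## 2 Revising Temporal Stable Models

We use the logic of Cabalar et al. (2018). Formulas over a finite alphabet $\mathcal A$ are built from atoms, $\bot,\wedge,\vee,\to$, the past operators previous ($\bullet$), since and trigger, and the future operators next ($\circ$), until ($\mathsf U$) and release. As usual, $\neg\varphi$ is $\varphi\to\bot$. The derived operators include $\Box$, $\Diamond$, weak next $\widehat\circ$, and the constants $\mathsf I$ and $\mathsf F$ for the initial and final time point.

A *trace* is a non-empty finite word over $2^{\mathcal A}$, and its length is its number of time points. Formulas are evaluated on pairs $\langle\mathbf H,\mathbf T\rangle$ of equally long traces with $H_k\subseteq T_k$ for all $k$. Atoms are read in $\mathbf H$. An implication must hold materially in both $\langle\mathbf H,\mathbf T\rangle$ and $\langle\mathbf T,\mathbf T\rangle$. All other operators have their usual meaning on finite traces. A trace $\mathbf T$ is a *temporal stable model* of a theory if $\langle\mathbf H,\mathbf T\rangle$ satisfies the theory at time $0$ for $\mathbf H=\mathbf T$ and for no other $\mathbf H$.

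**Definition 1 (Specification and answer).** A *specification* consists of a finite theory $\Gamma$, a set $\mathcal I\subseteq\mathcal A$ of *input* atoms, and a set $\mathcal O\subseteq\mathcal A$ of *shown* atoms. Let $\Sigma=2^{\mathcal I}$ and $\Omega=2^{\mathcal O}$. An *answer* to an input $u\in\Sigma^+$ is the restriction to $\mathcal O$ of a temporal stable model of length $|u|$ of
$$\Gamma\cup\{\circ^k a\mid k<|u|,\ a\in u_k\}.$$

**Definition 2 (Solver and revision).** A *solver* is a length-preserving map $s:\Sigma^+\to\Omega^+$ such that $s(u)$ is an answer to $u$ whenever $u$ has one. In the step from $u$ to $ua$, it *revises* the time points $k<|u|$ with $s(ua)_k\ne s(u)_k$. We let $\rho(n)$ be the least $K$ such that some solver revises at most $K$ time points in every step on inputs of length at most $n$.

On inputs without an answer, a solver may output any word, but its revisions still count. Solvers need not be computable, and the one attaining $\rho(n)$ may depend on $n$. So $\rho$ is a lower bound on the worst-case time per step of every algorithm that stores the current answer with one memory cell per time point.

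As an example, take the following two formulas, with input atom $\mathit{alarm}$ and shown atom $\mathit{flag}$:
$$\mathit{flag}\vee\neg\Diamond(\mathsf F\wedge\mathit{alarm})\tag{1}$$
$$\Box\,(\mathit{flag}\vee\neg\Diamond(\mathsf F\wedge\mathit{alarm}))\tag{2}$$
Both derive $\mathit{flag}$ exactly if the input ends with an alarm. Formula (1) does so at time $0$ only, and has $\rho(n)\le 1$. Formula (2) does so everywhere, and has $\rho(n)=n-1$.

In general, a solver with few revisions per step may still rewrite its whole output over many steps. The next definition excludes this.

**Definition 3 (Committing solver).** A time point $k<|u|$ is *settled* at $u$ if $s(uw)_k=s(u)_k$ for all $w$, and *open* otherwise. A solver is *committing* if, for some $B$, at most $B$ time points are open at any input. It is *windowed* if, for some $B$, the open time points are always among the last $B$.

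Formula (1) has a committing solver but no windowed one. We call a solver *finite-state* if it is run by a finite control with finitely many registers holding time points. In each step, depending only on its state and the input letter, the control copies the current time or register contents into registers and writes output letters at registered time points. With unit cost for these operations, a step takes constant time.

**Theorem 1 (Commitment).** *For every specification, the following are equivalent.*

1. *The function $\rho$ is bounded.*
2. *There is a committing solver.*
3. *There is a finite-state committing solver.*

*These conditions are decidable. If they hold, a solver as in 3 can be constructed.*

For the unbounded case, write $f^{(m)}$ for the $m$-th iterate of $f$, and define
$$A_1(x)=2x,\qquad A_{k+1}(x)=A_k^{(x)}(1),\qquad \alpha_k(n)=\min\{x\mid A_k(x)\ge n\}.$$
The functions $\alpha_k$ form the *inverse Ackermann hierarchy*. In particular, $\alpha_2(n)=\lceil\log_2 n\rceil$ and $\alpha_3(n)=\log^* n$.

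**Theorem 2 (Gap).** *For every specification with unbounded $\rho$, there is a $k$ such that $\rho(n)\ge\alpha_k(n)$ for all sufficiently large $n$.*

Theorem 3 below shows that no single $k$ serves all specifications.

Specifications without input describe the common situation in which only the horizon grows. Their growth rates are simpler. Yet they already show that boundedness cannot be decided by testing one candidate bound after another.

**Proposition 1 (No input).** *If $\mathcal I=\emptyset$, then $\rho$ is either bounded or in $\Theta(n)$. Even for $\mathcal I=\emptyset$, it is undecidable whether $\rho(n)\le1$ for all $n$.*

## 3 The Commitment Game

Fix a specification. We view an input with an equally long output as a word over $\Sigma\times\Omega$, and let $R$ be the set of inputs paired with their answers. Satisfaction is first-order definable in $\mathbf H$ and $\mathbf T$, so $R$ is definable in monadic second-order logic. It is therefore effectively regular (Büchi 1960; compare Cabalar and Demri 2011). Let $h:(\Sigma\times\Omega)^*\to M$ be the morphism onto its finite syntactic monoid, and let $\mathit{Acc}=h(R)$. We call $h(w)$ the *value* of $w$.

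A stretch of time whose output is partly undecided has a set of possible values. We therefore work in the monoid $\mathcal S$ of non-empty subsets of $M$ under elementwise product, and write $e$ for $\{e\}$. For $a\in\Sigma$, let $[a]=\{h(a,b)\mid b\in\Omega\}$.

Two elements $X,Y\in\mathcal S$ are *$\mathcal J$-equivalent*, written $X\sim Y$, if $\mathcal SX\mathcal S=\mathcal SY\mathcal S$. We define $\operatorname{rank}X=|\mathcal S|-|\mathcal SX\mathcal S|$, which lies between $0$ and $L=|\mathcal S|-1$. We use three standard facts on finite monoids (Pin 1986).

- **(F1)** $\operatorname{rank}UXV\ge\operatorname{rank}X$, with equality iff $UXV\sim X$.
- **(F2)** If $UX\sim X$, then $X\in\mathcal SUX$. If $XV\sim X$, then $X\in XV\mathcal S$.
- **(F3)** If $E\sim E'$ are idempotent, then $E=UV$ and $E'=VU$ for some $U,V$.

The central distinction is whether the middle of a repetitive stretch can be decided without losing any option.

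**Definition 4 (Tame and wild).** An idempotent $E\in\mathcal S$ is *fixable* if $EeE=E$ for some $e\in E$. An element $X\in\mathcal S$ is *tame* if every idempotent $E\sim X$ is fixable, and *wild* otherwise.

For (1), nothing is lost by making $\mathit{flag}$ false in the middle of a long undecided stretch. For (2), any decision in the middle excludes one of the two uniform outputs, and the value set of the stretch is wild.

**Lemma 1 (Loss).** *If $E$ is a wild idempotent, then $\operatorname{rank}EeE>\operatorname{rank}E$ for all $e\in E$.*

**Lemma 2 (Repetition).** *Let $Y_1,\dots,Y_m$ have rank at least $\ell$, and let their product $X$ have rank $\ell$. If $m\ge r|\mathcal S|^2$ with $r\ge 1$, then the sequence contains $r$ consecutive non-empty segments with the same idempotent product $E\sim X$.*

For a sequence $\beta=(Y_1,\dots,Y_m)$, let $\pi(\beta)$ be its product. Let $\operatorname{opt}(\beta)$ be the set of all products $Z_1\cdots Z_m$ in which each $Z_i$ is either $Y_i$ or a singleton subset of $Y_i$.

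**Definition 5 (Commitment game).** The players are Environment and Controller. A position consists of a set $W\in\mathcal S$, initially $\{1\}$, and sequences $\beta_0,\dots,\beta_L$ over $\mathcal S$, called *buffers* and initially empty.

In each round, Environment picks $a\in\Sigma$. Then $W$ becomes $W[a]$, and $[a]$ is *delivered* to level $0$. A set delivered to level $\ell$ is appended to $\beta_\ell$, after which one of the following cases applies to $X=\pi(\beta_\ell)$.

- **(G1)** If $\operatorname{rank}X>\ell$, then $\beta_\ell$ is emptied and $X$ is delivered to level $\ell+1$.
- **(G2)** If $\operatorname{rank}X=\ell$ and $X$ is tame, the round ends with priority $2\ell$.
- **(G3)** If $\operatorname{rank}X=\ell$ and $X$ is wild, Controller either ends the round with priority $2\ell+1$ or *commits*. To commit, she picks $Z\in\operatorname{opt}(\beta_\ell)$ with $\operatorname{rank}Z>\ell$, empties $\beta_\ell$, and delivers $Z$ to level $\ell+1$.

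Controller *fails* if, at the end of a round, $W$ meets $\mathit{Acc}$ but $\pi(\beta_L)\cdots\pi(\beta_0)$ does not. She wins a play if she never fails and the highest priority occurring infinitely often is even.

Every set delivered to level $\ell$ has rank at least $\ell$. So the cases are exhaustive, and nothing is ever delivered to level $L+1$. At a delivery, all lower buffers are empty. Hence the entries of $\beta_L,\dots,\beta_0$, in this order, cover consecutive intervals of the input played so far. By (F1), a non-empty buffer keeps its $\mathcal J$-class from round to round until it is emptied, so we may call the buffer itself tame or wild.

The rules depend on a buffer only through $\pi(\beta)$ and $\operatorname{opt}(\beta)$, and both can be updated when an entry is appended. Keeping only this information gives a finite parity game. Its winner is computable and has a computable positional winning strategy (Emerson and Jutla 1991). Let $N$ be the number of its positions between rounds.

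**Lemma 3 (Short buffers).** *If Controller follows a positional winning strategy, no wild buffer has more than $N$ entries at the end of a round. If Environment follows a positional winning strategy, the same holds for tame buffers, as long as Controller has not failed.*

The game mentions no bound on revisions, and its commitments are irrevocable. Nevertheless, it captures arbitrary solvers. Theorems 1 and 2 follow from the next two statements.

**Proposition 2.** *If Controller wins the game, a finite-state committing solver can be constructed.*

**Proposition 3.** *If Environment wins the game, there is a primitive recursive function $g$ with $n<g(\rho(n))$ for all $n$.*

## 4 Temporal Logic Programs

Cabalar et al. (2018) consider initial rules $\mathit{Bd}\to\mathit{Hd}$, dynamic rules $\widehat\circ\Box(\mathit{Bd}\to\mathit{Hd})$, and final rules $\Box(\mathsf F\to(\mathit{Bd}\to\mathit{Hd}))$. We write $\Box(\mathit{Bd}\to\mathit{Hd})$ for an initial rule together with its dynamic version. Programs are finite sets of rules.

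In a *past-future* rule, $\mathit{Bd}$ has no future operators, $\mathit{Hd}$ has no past operators, and neither contains implications other than negations. In a *present-centered* rule, $\mathit{Hd}$ is a disjunction and $\mathit{Bd}$ a conjunction of literals $a$ or $\neg a$. The body of a dynamic rule may also contain $\bullet a$ and $\neg{\bullet a}$.

We first describe past-future programs $P_k$ that need very few revisions, but unboundedly many. The input atoms are $b_1,\dots,b_k,y$, and the other atoms are $z$ and the *marks* $m_1,\dots,m_k$. Let $\mathit{sep}_0=\mathit{act}_0=\top$ and $\mathit{last}=\Diamond(\mathsf F\wedge y)$. For $j=1,\dots,k$, let
$$\mathit{sep}_j=b_j\vee\dots\vee b_k,\qquad \mathit{act}_j=m_j\vee\circ\big(\neg\mathit{sep}_j\ \mathsf U\ (\neg\mathit{sep}_j\wedge m_j)\big).$$
Program $P_k$ consists of the choice rules $\Box(x\vee\neg x)$ for $x\in\{m_1,\dots,m_k,z\}$ and the constraints
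$$\Box\big(\mathsf I\vee\mathit{sep}_j\to\neg(\mathit{act}_j\wedge\neg{\circ\Diamond\mathit{sep}_{j+1}}\wedge\neg m_{j+1})\big)\qquad(0\le j<k)\tag{3}$$
$$\Box\big(\mathsf I\vee\mathit{sep}_k\to\neg(\mathit{act}_k\wedge((z\wedge\neg\mathit{last})\vee(\neg z\wedge\mathit{last})))\big).\tag{4}$$

To read these rules, let a *$j$-block* start at time $0$ and wherever $\mathit{sep}_j$ holds, and extend up to the next such start. Thus $0$-blocks are single time points, and each $(j{+}1)$-block is a union of $j$-blocks. A $j$-block is *active* if it contains the mark $m_j$, and all $0$-blocks are active. Rule (3) demands $m_{j+1}$ at the start of every active $j$-block inside the last $(j{+}1)$-block. Rule (4) demands that $z$, at the start of every active $k$-block, agree with the latest value of $y$.

So every active $k$-block may cost one revision per step. A solver can deactivate old blocks by erasing their marks, but this takes time, during which new blocks appear.

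**Theorem 3 (Past-future hierarchy).** *For every $k\ge2$, the past-future program $P_k$, with all atoms shown, has $\rho(n)=\Theta(\alpha_{k+1}(n))$.*

In particular, the optimal number of revisions for $P_2$ is $\Theta(\log^* n)$. Such rates do not occur in the present-centered format.

**Theorem 4 (Present-centered dichotomy).** *A present-centered program with all atoms shown either has a windowed solver, or has $\rho(n)=\Omega(n^\varepsilon)$ for some $\varepsilon>0$. It is decidable which case holds. For every $k\ge1$, some such program has $\rho(n)=\Theta(n^{1/k})$.*

Cabalar et al. (2018, Theorem 5) reduce past-future rules to present-centered programs by means of auxiliary atoms. Once these atoms are counted, no such reduction preserves the amount of revision.

**Corollary 1.** *Let $P$ be formula (1) or a program $P_k$ with $k\ge2$. Let $P'$ be a present-centered program with the same input atoms and all atoms shown. Suppose that, for every input, the answers of $P'$ restrict to exactly the answers of $P$. Then $P'$ has $\rho(n)=\Omega(n^\varepsilon)$ for some $\varepsilon>0$.*

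## 5 Discussion and conclusions

We have determined when the temporal stable models of a propositional theory can be maintained explicitly with constant worst-case work per step. The only obstacle is the number of time points that have to change. When this number is bounded, gradual rewriting of the past is unnecessary, and a finite control with a few pointers suffices. For present-centered programs with all atoms counted, one may even freeze everything outside a sliding window. With future operators, windows no longer suffice, and the inverse Ackermann hierarchy appears just above the bounded case.

Several ingredients have precedents. Abstracting pending input by its possible effects on an automaton is standard in delay games (Holtmann et al. 2012). Our buffers follow the induction on $\mathcal J$-classes behind factorization forests (Simon 1990) and their deterministic variant (Colcombet 2007). The passage from $E$ to $EeE$ resembles stabilization in the theory of distance automata (Simon 1994). Bojańczyk (2015) uses finite-memory strategies to replace a boundedness condition by an $\omega$-regular one, as we do in Lemma 3. The splicing property in the proof of Theorem 4 is Schützenberger's (1975) notion of a constant. The main new step is Proposition 3, which extracts irrevocable commitments from a solver that never has to make any.

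The decision procedure is far from practical, and we have not determined the complexity of the problem. Our results also leave open the amortized number of revisions, and the full list of growth rates between the inverse Ackermann hierarchy and $n$. For applications, it would be useful to find syntactic conditions that guarantee a small number of open time points.

## Appendix: Proofs

**Proof of Lemma 1.** Let $G=EeE$ and suppose that $G$ and $E$ have the same rank. We show that $E$ is tame.

Since $G=EG$, fact (F2) gives $E\in G\mathcal S$. So $G$ has a right inverse in the finite monoid $E\mathcal SE$, whose identity is $E$. Hence $G^i=E$ for some $i\ge1$. As $G\subseteq E$ and $GE=G$, we get $E=G^i\subseteq G\subseteq E$. Thus $EeE=E$.

Next we replace $e$ by an idempotent. Write $e=peq$ with $p,q\in E$, and choose $i\ge1$ such that $f=p^i$ is idempotent. Then $e=feq^i$, so $E=EeE\subseteq EfE\subseteq E$.

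Now let $E'\sim E$ be idempotent. By (F3), $E=UV$ and $E'=VU$, and so $E'=E'E'=VEU$. Write $f=xy$ with $x\in U$ and $y\in V$. For $e'=yx\in E'$, we obtain
$$E'\supseteq E'e'E'=VEU\,yx\,VEU\supseteq VE\,xyxy\,EU=VEfEU=VEU=E'.$$
So $E'$ is fixable. ∎

**Proof of Lemma 2.** By (F1), the product of every non-empty segment is $\mathcal J$-equivalent to $X$. Color each of the $m+1$ cuts of the sequence by the products to its left and to its right. Some $r+1$ cuts have the same color $(U,V)$. Both $U$ and $V$ are products of non-empty segments.

Let $E$ and $E'$ be products of segments between successive such cuts. Then $UE=UE'=U$ and $EV=E'V=V$. By (F2), $E=U'U$ and $E'=VV'$ for some $U',V'$. Hence $EE'=U'UE'=E$ and $EE'=EVV'=E'$. So all $r$ products are equal and idempotent. ∎

**Proof of Lemma 3.** Suppose that $\beta_\ell$ has more than $N$ entries at the end of a round. Each entry was appended in a round that ended at level $\ell$, and two of these rounds end in the same position of the finite game. The rounds in between end at levels at most $\ell$, because $\beta_\ell$ was not emptied. So the highest priority on this cycle is $2\ell+1$ if the buffer is wild, and $2\ell$ if it is tame. Against a positional strategy, the opponent can repeat the cycle forever. In the wild case this defeats Controller. In the tame case it defeats Environment, provided that no failure has occurred. ∎

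**Proof of Proposition 2.** A *draft* is a word over $\Sigma\times(\Omega\cup\{?\})$, and its occurrences of $?$ are *holes*. Its *value set* consists of the values of all words obtained by filling the holes. The value set of a concatenation is the product of the value sets.

Let $C=\max(N,3|\mathcal S|^2)$. The solver plays Controller's positional winning strategy against the input and keeps a list of drafts for each level. Concatenated from level $L$ down to level $0$, they form a draft for the whole input. At the end of each round, the following will hold for every level $\ell$.

- The list has at most $C$ drafts.
- Each draft has at most $(C+1)^\ell$ holes and a value set of rank at least $\ell$.
- The value sets multiply to $\pi(\beta_\ell)$. If $\beta_\ell$ is wild, they are exactly its entries.

A new letter $a$ is delivered as the draft $(a,?)$. In case (G1), we concatenate the at most $C+1$ drafts of the level and deliver the result. A commitment is handled in the same way, after filling each draft whose entry is replaced by a singleton so that it takes the chosen value. If a round ends in (G3), the list is short enough by Lemma 3.

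Suppose that a round ends in (G2) with $C+1$ drafts. Lemma 2 yields three consecutive segments of the list with the same idempotent value set $E$, and $E$ is fixable. Choose $e\in E$ with $EeE=E$. Fill the middle segment so that it has value $e$, and attach it to the preceding draft. The list gets shorter, and its product is unchanged. No draft gains holes and, by (F1), no rank decreases. This restores the invariant.

The whole draft thus has fewer than $(C+1)^{L+1}$ holes, and its value set is $\pi(\beta_L)\cdots\pi(\beta_0)$. If the input has an answer, then $W$ meets $\mathit{Acc}$. Since Controller never fails, some way of filling the holes gives an answer, and the solver displays it. Otherwise it displays an arbitrary filling. Only holes can be open, so the solver is committing.

All these choices can be made from a bounded amount of information: the position in the finite game and, for each draft, the input letters at its holes and the values of its maximal stretches without holes. The time points of the holes are kept in registers. So the solver is finite-state. ∎

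**Proof of Proposition 3.** Fix $n$, let $K=\rho(n)$, and let $s$ be a solver attaining this bound. Environment follows a positional winning strategy, and we use $s$ to play for Controller.

Let $u$ be the input played so far. Controller maintains a *deadline* $d$, initially $n$, which she may lower. We call $d-|u|$ the *slack*. She keeps the following invariant.

> $(*)$ For every extension $u'$ of $u$ with $|u'|\le d$, including $u$ itself, and every entry $Y$ of a buffer, the value of $(u',s(u'))$ on the interval covered by $Y$ belongs to $Y$.

Delivering a new letter and applying (G1) preserve $(*)$. Moreover, Controller does not fail while the slack is non-negative. Indeed, if $W$ meets $\mathit{Acc}$, then $s(u)$ is an answer, and $h(u,s(u))\in\pi(\beta_L)\cdots\pi(\beta_0)$ by $(*)$. Put
$$D(t)=\max\big(N+1,\ |\mathcal S|^2(|M|Kt+3)\big).$$

*Claim 1. Suppose that the slack is at least $t\ge0$ and (G3) applies to a buffer with at least $D(t)$ entries. Then Controller can commit and set the slack to $t$, preserving $(*)$.*

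By Lemma 2, the buffer contains $|M|Kt+3$ consecutive segments with the same wild idempotent product $E$. Let $U$ and $V$ be the products of the entries before and after them. Disregard the first and the last segment. Among the others, $Kt+1$ have the same value $e$ in $(u,s(u))$, and $e\in E$ by $(*)$.

In any $t$ further steps, $s$ revises at most $Kt$ time points. So, for every extension of $u$ by at most $t$ letters, one of these segments still has value $e$. By $(*)$, the value of the whole interval covered by the buffer then lies in
$$Z=UEeEV.$$
Since $E$ is idempotent, this set does not depend on which segment was spared. It belongs to $\operatorname{opt}(\beta_\ell)$: replace the entries of one such segment by singletons whose product is $e$. Its rank exceeds $\ell$ by Lemma 1 and (F1). So Controller may commit to $Z$, which proves the claim.

Now define $f_0(t)=t+1$ and $f_{\ell+1}(t)=f_\ell^{(D(t))}(t)$. Note that $f_\ell(t)>t$.

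*Claim 2. Let $\ell\le L+1$. Suppose that a round begins with all buffers below level $\ell$ empty and with slack at least $f_\ell(t)$. Then Controller can reach the next delivery to level $\ell$ with slack at least $t$, preserving $(*)$.*

For $\ell=0$, this takes one letter. For the step from $\ell$ to $\ell+1$, Controller applies the induction hypothesis up to $D(t)$ times. She aims for slack $f_\ell^{(D(t)-i)}(t)\ge t$ at the $i$-th delivery to level $\ell$. If (G1) applies at one of these deliveries, she is done. Otherwise, for $i<D(t)$, she lets the round end, with all lower buffers empty again. At the last delivery, (G2) is impossible by Lemma 3, because $D(t)>N$. So (G3) applies, and she commits by Claim 1. This proves Claim 2.

Nothing is ever delivered to level $L+1$. Applying Claim 2 to the initial position therefore gives $n<f_{L+1}(0)$. As $L$ is fixed, $f_{L+1}(0)$ is a primitive recursive function of $K$. ∎

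**Proof of Theorems 1 and 2.** In Theorem 1, condition 3 implies 2. Condition 2 implies 1 because only open time points are revised. If $\rho$ is bounded, Environment does not win, by Proposition 3. So Controller wins, and Proposition 2 gives condition 3. All three conditions are thus equivalent to Controller winning the game, which is decidable.

If $\rho$ is unbounded, Environment wins, and so $n<g(\rho(n))$. Every primitive recursive function is eventually dominated by some $A_k$. Since $\rho$ is non-decreasing, it tends to infinity. Hence $n\le A_k(\rho(n))$ for all large $n$. ∎

**Proof of Proposition 1.** For $\mathcal I=\emptyset$, an input is just a length. By Ramsey's theorem, there is a $c$ such that every output word of length $c$ has a non-empty factor with idempotent value. The set of lengths having an answer is ultimately periodic. Let $p$ be a common multiple of its period and of $c!$.

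Suppose that $\rho(n)/n$ becomes arbitrarily small. For a suitable large $m$, the outputs $v_0,\dots,v_{p-1}$ of some solver at lengths $m,\dots,m+p-1$ then agree on $c$ consecutive time points. So $v_i=x_iwy_i$, where the $x_i$ are equally long and $w$ has idempotent value and length between $1$ and $c$. At length $m+i+jp$, output $x_iw^{1+jp/|w|}y_i$. This is an answer whenever one exists. Only a bounded prefix and a bounded suffix are revised in each step, so $\rho$ is bounded.

For undecidability, take a deterministic two-counter machine that starts in $(q_0,0,0)$ and changes exactly one counter by $\pm1$ in every step. It is undecidable whether it reaches its halting state $q_h\ne q_0$.

We define a regular set of answers. In a *proper* word, the first letter holds a state $q\ne q_h$ and a bit $a$. The second holds a state $q'$, two residues $r_1,r_2$ modulo $3$, and a bit $b$. The rest has two tracks in $1^*0^+$, encoding counter values $x_1,x_2$. A proper word of length $3(m+1)+i$ is an answer under the following conditions, where $\equiv$ is congruence modulo $2$.

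- For $i=0$: $a\equiv b\equiv x_1+x_2\equiv m$ and $q=q'$. If $m=0$, also $q=q_0$.
- For $i=1$: $a\equiv x_1+x_2\equiv m$ and $b\equiv m+1$, and $(q',r_1,r_2)$ gives the state and counter residues of the successor of $(q,x_1,x_2)$.
- For $i=2$: $a\equiv m$ and $b\equiv x_1+x_2\equiv m+1$, and the counters have residues $r_1,r_2$.

In addition, $\#^n$ is an answer for every $n\ge4$, where $\#$ is a new letter. A specification defines this set by choosing the shown atoms freely, running a deterministic automaton on hidden atoms, and requiring acceptance in a final rule.

A solver with one revision per step holds the initial configuration at length $3$, and can never switch to $\#^n$. The parity conditions force it to revise, in turn, the second letter, one letter of the tracks, and the first letter. Revising one letter changes each counter by at most one, so the residues determine the new values. The solver thus simulates the machine, and it can continue forever exactly if $q_h$ is never reached. ∎

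**Proof of Theorem 3.** The answers of $P_k$ are the traces that agree with the input and satisfy (3) and (4) classically. Every input has one, with all marks true.

*Lower bound.* Let $K=\max(1,\rho(n))$ and fix a solver attaining $\rho(n)$. Define
$$G_0(t)=t+1,\qquad G_{j+1}(t)=t+G_j^{(Kt+1)}(0).$$
We build input words $w_j(t)$ of length $G_j(t)-t$. The word $w_0(t)$ is the single letter $\emptyset$. With $\tau_i=G_j^{(i)}(0)$, the word $w_{j+1}(t)$ is
$$w_j(\tau_{Kt})\cdots w_j(\tau_1)\,w_j(\tau_0)$$
with $b_{j+1}$ added to its first letter. In this word, $w_j(\tau_i)$ is followed by exactly $\tau_i$ letters.

Suppose that an input of length at most $n$ contains $w_j(t)$ as a $j$-block followed by at most $t$ letters. Its first letter may carry additional atoms $b_i$ with $i>j$. We claim that this block is active in the solver's answer. For $j=0$, there is nothing to show. For $j+1$, consider the moment at which $w_{j+1}(t)$ has just been read. Its $Kt+1$ constituent $j$-blocks are active by induction, so their starts carry $m_{j+1}$ by (3). At most $Kt$ of these marks are erased in $t$ steps, which proves the claim.

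Now let $\theta_i=G_k^{(i)}(1)$. Feed the solver $w_k(\theta_K)\cdots w_k(\theta_0)$ followed by the letter $\{b_k,y\}$, an input of length $\theta_{K+1}$. If this length were at most $n$, the first $K+1$ of its $k$-blocks would be active both before and after the last step. By (4), that step would change $z$ at $K+1$ time points. Hence
$$n<G_k^{(K+1)}(1).\tag{5}$$

It remains to estimate $G_k$. We show that for each $j\ge2$ there is a constant $c_j$, independent of $K$, with $G_j(t)\le A_j^{(c_j)}(t+K)$. Since $A_j(x)\ge2x$, such a bound gives $G_j(t)+K\le A_j^{(c_j+1)}(t+K)$, and therefore
$$G_j^{(m)}(t)\le A_j^{((c_j+1)m)}(t+K)\le A_{j+1}\big((c_j+1)m+t+K\big).\tag{6}$$
For $j=2$, the bound follows from $G_1(t)=(K+1)t+1$ and $G_2(t)\le t+(K+2)^{Kt+1}$. If it holds for $j$, then (6) gives
$$G_{j+1}(t)\le t+A_{j+1}\big((c_j+1)(Kt+1)+K\big).$$
The argument of $A_{j+1}$ is polynomially bounded in $t+K$, and $A_{j+1}(x)\ge2^x$. So the bound holds for $j+1$. Finally, (5) and (6) give $\alpha_{k+1}(n)\le(c_k+2)(K+1)$.

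*Upper bound.* Call a $j$-block *closed* if it is not the last $j$-block. In each step, the solver proceeds as follows.

1. For each $j<k$ such that the new time point starts a $j$-block, it puts $m_{j+1}$ there.
2. For each $j=1,\dots,k$, it performs the following twice: erase one mark $m_j$ from the most recent closed active $j$-block, if there is one. Whenever an erasure deactivates an $i$-block with $i<k$, it also erases $m_{i+1}$ from the start of that block, if present, and so on upward.
3. It updates $z$ at the starts of the active $k$-blocks.

By induction on $j$, the last $j$-block is always active, since the start of the last $(j{-}1)$-block retains $m_j$. A closed block receives no new marks, so an inactive block stays inactive. The mark $m_{j+1}$ is erased from the start of a $j$-block only if that block is inactive or lies in a closed $(j{+}1)$-block. Hence (3) and (4) hold after every step. Also, $m_{j+1}$ occurs only at starts of active $j$-blocks.

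We claim for $j\ge1$ that if, after some step, the last $t$ time points contain the starts of $r+1$ active $j$-blocks, then $t\ge A_{j+1}(r)$. We use induction on $j$ and then on $r$. The case $r=0$ is clear.

Let $S$ be the earliest of $r+2$ such blocks, and let $\tau$ be the number of time points after $S$. By induction, $\tau\ge A_{j+1}(r)$. During each of the last $\tau$ steps, $S$ was closed and active, so two marks $m_j$ were erased from $S$ or from later blocks. At most $\tau$ such marks were ever placed after $S$, and $S$ still has one. Hence $S$ had at least $\tau+1$ marks $m_j$ after the step that read its last time point. At that moment it contained the starts of $\tau+1$ active $(j{-}1)$-blocks.

If $j\ge2$, induction gives $|S|\ge A_j(\tau)$. If $j=1$, we have $t\ge|S|+\tau\ge2\tau=A_1(\tau)$. In both cases $t\ge A_j(\tau)\ge A_{j+1}(r+1)$, which proves the claim.

On inputs of length at most $n$, there are thus at most $\alpha_{k+1}(n)+1$ active $k$-blocks. At most $2k^2$ marks are erased per step. So $\rho(n)\le\alpha_{k+1}(n)+2k^2+1$. ∎

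**Proof of Theorem 4.** We first recall why stability is local for present-centered programs (compare Cabalar et al. 2018, Theorem 4). Given $\mathbf T$, form for each $k$ the ordinary program consisting of the facts $u_k$ and the rules applicable at time $k$, with $\bullet$ evaluated on $T_{k-1}$. Then $\mathbf T$ is stable iff each $T_k$ is a stable model of its program. Indeed, a smaller model $\mathbf H$ yields a smaller local model at the first time point where it differs from $\mathbf T$. Conversely, a smaller local model can be extended by $\mathbf T$ elsewhere, because shrinking a state can only falsify bodies at the next time point.

As all atoms are shown, membership in $R$ is therefore a conjunction of conditions on single time points. Each depends on the letter, its predecessor if any, and whether it is final. This gives the *splicing property*:
$$pwq\in R,\quad p'wq'\in R,\quad |w|\ge2\quad\Longrightarrow\quad pwq'\in R.\tag{7}$$
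By Theorem 1, we can decide whether $\rho$ is bounded. We treat the two cases in turn.

*Bounded case.* Let $s$ be a solver with at most $B$ open time points. Let $j(u)$ be the greatest $j$ such that $j$ and $j+1$ are both settled at $u$, or $0$ if there is none. Then $j(u)\ge|u|-2B-2$, and $j(u)$ never decreases as $u$ grows.

We maintain an output prefix $r$ of length $j(u)$ that is only ever extended. The invariant is that, for every extension $u'$ of $u$ having an answer, overwriting the beginning of $s(u')$ by $r$ gives an answer. It holds initially with $r$ empty.

Suppose that $j(u)$ has just increased to $j'$. If no extension of $u$ has an answer, extend $r$ arbitrarily. Otherwise choose such an extension $u^*$, and extend $r$ to length $j'$ by the letters of $s(u^*)$. Overwriting $s(u^*)$ by the new $r$ gives the same answer as before. For any extension $u'$ of $u$ with an answer, $s(u')$ agrees with it at the settled time points $j'$ and $j'+1$. So (7) restores the invariant. Displaying $s(u)$ overwritten by $r$ gives a windowed solver.

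*Unbounded case.* Environment wins the game, and we refine the proof of Proposition 3, keeping its notation. The element $e$ in Claim 1 is the value of a word of length at least two, because $E=EE$. We show that every element of $\mathcal Se\mathcal S$ is tame.

Call $x\in M$ *dead* if $MxM\cap\mathit{Acc}=\emptyset$. A syntactic monoid has at most one dead element. If $exe$ is not dead, then $exe=e$. To see this, fix $p_0exeq_0\in\mathit{Acc}$. If $peq\in\mathit{Acc}$, then (7) gives first $pexeq_0\in\mathit{Acc}$ and then $pexeq\in\mathit{Acc}$. Conversely, splicing $pexeq\in\mathit{Acc}$ with itself gives $peq\in\mathit{Acc}$.

An idempotent that is $\mathcal J$-equivalent to an element of $\mathcal Se\mathcal S$ has the form $E'=UeV$. If $eyxe$ is dead for all $x\in U$ and $y\in V$, then $E'=E'E'$ is a singleton and hence fixable. Otherwise $eyxe=e$ for some such $x,y$. Then $e'=xey\in E'$ satisfies
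$$E'e'E'\supseteq U\,eyxeyxe\,V=UeV=E',$$
and $E'$ is fixable again.

Consequently, (G3) never applies to a buffer containing an entry whose construction involved a commitment made by Claim 1. Assume that Controller has not failed. By Lemma 3, each buffer has at most $N$ such entries at the end of a round. By induction, an entry delivered to level $\ell$ involves at most $(N+1)^\ell$ commitments. So the total number of commitments is less than $Q=(N+1)^{L+1}$.

On the other hand, suppose that a round begins with slack at least $t+D(t)^{L+1}$. Let Controller wait until (G3) applies to a buffer with at least $D(t)$ entries. Until then, Lemma 3 shows that any $D(t)$ successive deliveries to a level include one to which (G1) applies. Since nothing reaches level $L+1$, she waits at most $D(t)^{L+1}$ rounds. She then commits by Claim 1 and ends the round with slack $t$.

Put $t_0=0$ and $t_{i+1}=t_i+D(t_i)^{L+1}$. If $n\ge t_Q$, Controller makes $Q$ commitments without failing, which is impossible. So $n<t_Q$. As $t_Q$ is bounded by a fixed polynomial in $K=\rho(n)$, we get $\rho(n)=\Omega(n^\varepsilon)$ for some $\varepsilon>0$.

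*The rates $n^{1/k}$.* Take input atoms $b$ and $y$. A block starts at time $0$ and at each of the first $k-1$ later occurrences of $b$. A present-centered counter derives $\mathit{start}$ at each block start, and $c$ throughout the $k$-th block. Its atoms are never revised. Add the following rules at all time points, those with $\bullet$ only as dynamic rules:
$$\mathit{start}\to x\vee\neg x,\qquad \bullet x\to x\vee\neg x\qquad\text{for }x\in\{p,q\},$$
$$p\wedge q\to\bot,\qquad p\wedge y\to m,\qquad q\wedge\neg y\to m,$$
$$\mathit{start}\wedge\bullet m\to o\vee\neg o,\qquad \bullet o\to o\vee\neg o.$$
Also add the final rule $c\wedge\neg m\wedge\neg o\to\bot$.

Each block carries $p$ or $q$ on a possibly empty prefix, and never contains both. Its last time point has $m$ iff the whole block carries the atom selected by its last value of $y$. Call such a block *filled*. Every input has an answer, and an answer with $k$ blocks must contain a filled one.

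For the lower bound, let $K=\rho(n)$. Choose block lengths $l_i=K(r_i+1)+2$, where $r_i=l_{i+1}+\dots+l_k$. Just before the last letter of block $i$, one of $p,q$ is absent from that block. Choose $y$ to select this atom. Filling the block now takes $l_i-1>K(r_i+1)$ revisions, but only $r_i+1$ steps remain. So no block is filled at the end. Hence $n<l_1+\dots+l_k=O((K+1)^k)$.

For the upper bound, let $K=\lceil n^{1/k}\rceil$. The solver leaves the first $k-1$ blocks empty while reading them. When block $i+1$ starts, it launches a process that treats $K$ time points per step. The process fills block $i$ from left to right, and then propagates $o$ up to the current time, where it keeps pace. In the $k$-th block, as long as no process has caught up, the solver refills that block in every step.

Let $r_i$ now be the current number of time points after block $i$, and $r_0$ the current length. If no process has caught up, then $r_{i-1}>Kr_i$ for $i=1,\dots,k-1$. The $k$-th block then has length $r_{k-1}\le n/K^{k-1}\le K$. So the solver makes at most $kK$ revisions per step. ∎

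**Proof of Corollary 1.** A windowed solver for $P'$ would restrict to one for $P$. Formula (1) has none, since time $0$ always remains open. Program $P_k$ has none by Theorem 3. The claim follows from Theorem 4. ∎
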